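\documentclass[preprint,authoryear,11pt,times]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}

\def\P{\mathbb P}
\def\E{\mathbb E}
\def\G{\mathcal G}
\def\Q{\mathcal Q}
\def\M{\mathcal M}
\def\D{\mathcal D}
\def\T{\mathcal T}
\def\B{\mathcal B}
\def\ii{\mathrm i}
\def\eps{\epsilon}
\def\la{\lambda}
\def\var{\mathbb{V}\mathrm{ar}}
\def\re{\mathrm{Re}\,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{athm}{Theorem}
\renewcommand{\theathm}{A.\arabic{athm}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\begin{document}

\begin{frontmatter}

\title{Double asymptotics for the chi-square statistic under limited independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For an iid sample of size $n$ on $m$ classes with $n/\sqrt m\to\la>0$, Rempa{\l}a and Weso{\l}owski showed, under moment conditions on the class probabilities $p$, that the standardized Pearson statistic has a Poisson or a Gaussian limit. Under the same conditions we find all its limit laws for $k$-wise independent samples with fixed $k\ge2$. For finite $\la$ only the support and $\lfloor k/2\rfloor$ moments are constrained, and for $\la=\infty$ only $2\lfloor k/4\rfloor$ moments. For finite samples with $\var\,p^{-1}(X)\le mn$ and $k\le c\min(m,n^2/m)$, we show that the largest possible Kolmogorov distance from the iid law of the statistic is of exact order $k^{-1/2}$.
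\end{abstract}

\end{frontmatter}

\section{Preliminaries}

Pearson's statistic with many classes is a standard tool for testing random number generators and hash functions. Such sources are not independent. What can often be guaranteed is that any $k$ of their outputs are independent, as for the values of a random polynomial over a finite field \citep{Joffe}. The mean and variance of the statistic are already determined when $k=4$, whereas the martingale proofs of its Poisson and Gaussian limits in \cite{RW} use full independence. In this note we determine how far that assumption can be weakened.

Let $X_1,\ldots,X_n$ take values in $\{1,\ldots,m\}$, $m\ge2$, each with probabilities $p(i)>0$. Denote by $\Q_k$ the set of joint laws under which any $k$ or fewer of these variables are independent. The symbols $\P$ and $\E$ are reserved for the iid law, and $\E_Q$ is the expectation under $Q\in\Q_k$. With class counts $N_i$ and their means $\nu_i=np(i)$, put
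$$
\chi_n^2=\sum_{i=1}^m\frac{(N_i-\nu_i)^2}{\nu_i},\qquad T_n=\frac{\chi_n^2-m}{\sqrt{2m}},\qquad \theta=\frac{\var\,p^{-1}(X_1)}{mn},
$$
where $p^{-1}=1/p$. Then $\E T_n^2\le1+\theta/2$ and
\begin{equation}\label{theta}
\sum_i\nu_i^{-1}=\frac{m^2}n+\theta m,\qquad \sum_i\nu_i\Big(\frac1{\nu_i}-\frac mn\Big)^2=\theta m .
\end{equation}
A polynomial of degree at most $k$ in the counts has the same mean under all $Q\in\Q_k$. A random permutation of the sample does not change the counts, so all the examples below may be taken exchangeable.

In limit statements $m$ and $p$ depend on $n$, and $n,m\to\infty$. For $\la\in(0,\infty]$ the hypotheses of \cite{RW} are
\begin{equation}\tag{$\mathrm H_\la$}
\theta\to0,\quad \frac n{\sqrt m}\to\la,\quad\text{and, if $\la=\infty$,}\quad \sup_n\,m^{-1-\delta}\sum_ip(i)^{-\delta}<\infty
\end{equation}
for some $\delta>0$. The first of these is their condition (C). For finite $\la$ let $\gamma_\la$ be the law of $(Z-\mu)/\sqrt\mu$, where $Z\sim\mathrm{Pois}(\mu)$ and $\mu=\la^2/2$, and let $\gamma_\infty=\mathrm{Norm}(0,1)$. Their result, recalled as Theorem~\ref{RW} in the appendix, is that $(\mathrm H_\la)$ implies $T_n\stackrel d\to\gamma_\la$ under $\P$.

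We use two decompositions of the statistic. The first, from \cite{RW}, isolates the $U$-statistic
$$
V_n=\frac1{\sqrt{2m}}\Big(\sum_i\frac{N_i(N_i-1)}{\nu_i}-(n-1)\Big).
$$
Since $\sqrt{2m}\,(T_n-V_n)=n^{-1}\sum_lp^{-1}(X_l)-m-1$, we have
\begin{equation}\label{TV}
\E_Q(T_n-V_n)^2=\frac\theta2+\frac1{2m},\qquad Q\in\Q_2 .
\end{equation}

The second uses the Charlier polynomials $\psi_1(x)=x-\nu$ and $\psi_2(x)=(x-\nu)^2-x$, where $\nu$ is always the mean of the count to which they are applied. Under $\mathrm{Pois}(\nu)$ they are centered and orthogonal, with variances $\nu$ and $2\nu^2$. For $q\ge2$ the $q$th absolute moment of $\psi_2$ is at most $C_q(\nu^2+\nu^q)$. We claim that, up to an additive constant in $[-1,0]$,
\begin{equation}\label{deco}
\chi_n^2-m=H_1+H_2,\qquad H_t=\sum_{i\in A_t}\big(\alpha_i\psi_1(N_i)+\beta_i\psi_2(N_i)\big).
\end{equation}
Here each $A_t$ indexes at most $m$ disjoint sets of classes of total probability at most $3/4$, with counts $N_i$ and means $\nu_i$, and
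\begin{equation}\label{coef}
0<\beta_i\le\nu_i^{-1},\qquad \sum_{i\in A_t}\alpha_i^2\nu_i\le2\theta m+16 .
\end{equation}
Indeed, the sum over all classes with $\alpha_i=1/\nu_i-m/n$ and $\beta_i=1/\nu_i$ equals $\chi_n^2-m$. If $\max_ip(i)\le1/2$, the classes can be divided into two groups as required. If, say, $p(1)>1/2$, let $A_1$ consist of the other classes. For $H_2$, rewrite the term of class 1 using the complementary count $n-N_1$. Its coefficients become $\alpha=1/\nu_1+m/n$ and $\beta=1/\nu_1$, and \eqref{coef} follows from \eqref{theta}.

For a fixed $t$, let $\P^*$ make the counts $N_i$, $i\in A_t$, independent and Poisson with means $\nu_i$. Let $\pi\le3/4$ be their total probability. The density of their law under $\P$ with respect to $\P^*$ is a point probability of $\mathrm{Pois}(n-n\pi)$ divided by $e^{-n}n^n/n!$, and so is bounded. Hence
\begin{equation}\label{depois}
\E F\le C\,\E^*F\quad\text{for every function $F\ge0$ of $(N_i)_{i\in A_t}$.}
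\end{equation}

Section 2 describes the limit laws for fixed $k$, and Section 3 gives matching finite-sample bounds in which $k$ may grow. Consequences for testing and earlier work are discussed in Section 4. The quoted results are collected in the appendix. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\ii=\sqrt{-1}$.

\section{Limit laws in the Poissonian and Gaussian regimes}

Let $\M_d(\gamma)$ be the set of probability laws $\varrho$ on the support of $\gamma$ that have a finite $d$th absolute moment and satisfy
$$
\int x^j\,d\varrho=\int x^j\,d\gamma\quad(0\le j<d),\qquad \int x^d\,d\varrho\le\int x^d\,d\gamma .
$$
For $d=0$ there is no moment restriction.

\begin{theorem}\label{laws}
Assume $(\mathrm H_\la)$ and fix $k\ge2$. Put
$$
d=\lfloor k/2\rfloor\quad\text{if }\la<\infty,\qquad d=2\lfloor k/4\rfloor\quad\text{if }\la=\infty .
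$$
If $Q_n\in\Q_k$, then every subsequential limit law of $T_n$ under $Q_n$ belongs to $\M_d(\gamma_\la)$. Conversely, for every $\varrho\in\M_d(\gamma_\la)$ there are $Q_n\in\Q_k$ under which $T_n\stackrel d\to\varrho$.
\end{theorem}

The main task is the converse, because the samples must be exactly $k$-wise independent and $p$ need have no symmetry. The first lemma makes a function of $V_n$ exactly uncorrelated with every function of a single observation.

\begin{lemma}\label{linear}
Assume $(\mathrm H_\la)$ and let $f$ be a real function with $f,f',f''$ bounded. There are functions $\tilde f_n$ of the sample such that $\sup|\tilde f_n-f(V_n)|\to0$ and $\E(\tilde f_n|X_l)=\int f\,d\gamma_\la$ for $l=1,\ldots,n$.
\end{lemma}

\begin{proof}
We may assume $|f'|,|f''|\le1$. Let $N_x'$ be the counts of $X_2,\ldots,X_n$. On $\{X_1=x\}$ we have $V_n=V'+D_x$, where $V'$ is a function of these counts and
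$$
D_x=\sqrt{2/m}\;(N_x'-\E N_x')/\nu_x,\qquad \E D_x^2\le 2/(m\nu_x).
$$
Thus $a(x)=\E(f(V_n)|X_1=x)-\E f(V_n)$ is obtained by centering
$$
a_0(x)=\E\big(f(V'+D_x)-f(V')\big)=\E f'(V')D_x+O\big(1/(m\nu_x)\big).
$$
Keeping one term of the second sum in \eqref{theta} gives $1/(m\nu_x)\le\theta+2/n$. Hence $\max|a|\to0$. The covariance matrix of $(N_x'/\sqrt{\nu_x})_x$ is dominated by the identity, so Bessel's inequality and \eqref{theta} yield
$$
n\E a^2(X_1)\le\sum_x\nu_xa_0^2(x)\le\frac Cm+\frac C{m^2}\sum_x\nu_x^{-1}\to0 .
$$
Choose $\eps_n\to0$ such that $b=a/\eps_n$ satisfies $|b|\le1$ and $n\E b^2(X_1)\le1/2$. Then $\beta=\E\sqrt{1-b^2(X_1)}\ge1-1/(2n)$. The function
$$
h=\eps_n\beta^{1-n}\,\mathrm{Im}\prod_{l=1}^n\Big(\sqrt{1-b^2(X_l)}+\ii\,b(X_l)\Big)
$$
satisfies $|h|\le2\eps_n$ and $\E(h|X_l)=a(X_l)$. Take
$$
\tilde f_n=f(V_n)-h+\Big(\int f\,d\gamma_\la-\E f(V_n)\Big).
$$
The bracket tends to zero by Theorem~\ref{RW} and \eqref{TV}.
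\end{proof}

We will repeatedly use the following \emph{moment correction}. Let $\gamma$ be a law on a Euclidean space such that no nonzero polynomial vanishes on its support. The monomials of degree at most $r$ then have an invertible Gram matrix in $L^2(e^{-|z|^2}\gamma)$. Therefore errors of size $o(1)$ in the moments of orders $0,\ldots,r$ of a measure can be cancelled exactly by adding $P(z)e^{-|z|^2}\gamma(dz)$, where $P$ has degree at most $r$ and coefficients $o(1)$. The same is true when $\gamma$ is replaced by laws converging weakly to it.

For the rest of this section put $r=\lfloor k/2\rfloor$ and $\gamma=\gamma_\la$. Let $\D$ be the set of laws $g\gamma$ whose first $r$ moments equal those of $\gamma$, where $g$ is bounded and continuous and $\inf g>0$.

\begin{lemma}\label{dense}
The set $\D$ is weakly dense in $\M_d(\gamma)$.
\end{lemma}

\begin{proof}
Approximate $\varrho\in\M_d(\gamma)$, together with its first $d$ moments, by a law on finitely many points of the support of $\gamma$. If the $d$th moment of $\varrho$ falls short of that of $\gamma$ by $\Delta>0$, mix in an atom of mass $\Delta/x^d$ at a large support point $x$. If $r\ne d$, then $\la=\infty$ and $r=d+1$ is odd. In that case a discrepancy $\Delta'$ in the $r$th moment is removed, up to an arbitrarily small error, by an atom of mass $|\Delta'|/y^r$ at $y$ or $-y$, with $y$ much larger still. Neither step affects the lower moments in the limit.

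When $\la=\infty$, replace the atoms by narrow continuous bumps. In both regimes we obtain laws $g_j\gamma\to\varrho$, with $g_j\ge0$ continuous and compactly supported, whose first $r$ moments converge to those of $\gamma$. For fixed $\eta\in(0,1)$, moment correction of $((1-\eta)g_j+\eta)\gamma$ gives members of $\D$ converging to $(1-\eta)\varrho+\eta\gamma$. Now let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{laws}]
\emph{Necessity for $\la<\infty$.} Let $G$ be the set of classes with $|(mp(i))^{-1}-1|\le m^{-1/8}$, and put $W=\sum_{i\in G}\binom{N_i}2$. Chebyshev's inequality gives $p(G^c)\le\theta nm^{-3/4}\to0$, and eventually $p(i)\le2/m$ on $G$. For $Q\in\Q_2$,
$$
\E_Q\Big|\sum_i\frac1{mp(i)}\binom{N_i}2-W\Big|\le\binom n2\frac{2m^{-1/8}+p(G^c)}m\to0 .
$$
With \eqref{TV} this shows that $T_n-(W-\mu)/\sqrt\mu\to0$ in probability, under both $Q_n$ and $\P$.

Every moment of $W$ is bounded under $\P$. To see this, expand $W^j$ into products of the indicators of $\{X_l=X_{l'}\in G\}$. A product involving $v$ observations corresponds to a graph with at most $v/2$ components, so its mean is at most $(2/m)^{v/2}$. There are $O(n^v)$ such products. By Theorem~\ref{RW} the moments of $W$ under $\P$ therefore converge to those of $\mathrm{Pois}(\mu)$. The first $r=d$ moments are the same under $Q_n$. As $W$ is a non-negative integer, uniform integrability and Fatou's lemma place every limit law in $\M_d(\gamma)$.

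\smallskip
\emph{Necessity for $\la=\infty$.} We may assume $k\ge4$. Let $W$ now be $(2m)^{-1/2}$ times the sum of those terms $\beta_i\psi_2(N_i)$ in \eqref{deco} for which $\nu_i\ge m^{-1/2}$. By \eqref{theta}, at most $1+m^{3/2}/n+\theta\sqrt m=o(m)$ indices are omitted. Hence \eqref{coef} and \eqref{depois} give
$$
\E_{Q_n}(T_n-W)^2=\E(T_n-W)^2\to0 .
$$
By \eqref{depois} and Rosenthal's inequality, applied to $A_1$ and $A_2$ separately,
$$
\E|W|^q\le C_q\big(1+m^{1-q/2}(1+m^{(q-2)/2})\big)\le 3C_q,\qquad q\ge2 .
$$
So the moments of $W$ under $\P$ converge to the Gaussian ones. The first $d$ moments are the same under $Q_n$, and $d$ is even. We conclude as before.

\smallskip
\emph{Sufficiency.} By a diagonal argument the set of attainable limit laws is weakly closed. By Lemma~\ref{dense} it suffices to approximate a given $g\gamma\in\D$ by attainable laws. We do so in three steps.

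\emph{Step 1: blocks of classes.} Fix $B\ge r$ and divide the classes into $B$ blocks of sizes $m_b\sim m/B$. Let $\pi_b$ be the probability of block $b$ and $n_b$ its count. Let $\G$ be the $\sigma$-field recording the block of each observation. Under $\P$, given $\G$, the blocks contain independent iid samples. Denote their statistics by $\chi_{(b)}^2$, $T_{(b)}$ and $V_{(b)}$.

If $\la<\infty$, then $|m_b-m\pi_b|\le\sqrt{\theta mn}=o(m)$, so $\pi_b\to1/B$. If $\la=\infty$, the Cauchy--Schwarz inequality gives $n\pi_b\ge m_b^2/(m^2/n+\theta m)$. In both cases $n\pi_b/\sqrt{m_b}\to\la'=\la/\sqrt B$. Put $\eta_b=n_b/(n\pi_b)$. The event
$$
\mathcal E_n=\{|\eta_b-1|\le(n\pi_b)^{-1/4}\text{ for all }b\}
$$
has probability tending to one. The value of $\theta$ for block $b$ is at most $\theta m/(m_b\eta_b)$, and the last condition in $(\mathrm H_\infty)$ passes to each block because $\pi_b\le1$. Thus each block satisfies $(\mathrm H_{\la'})$ along every sequence of sample sizes allowed by $\mathcal E_n$. Theorem~\ref{RW} and Lemma~\ref{linear} consequently apply to the blocks uniformly on $\mathcal E_n$. Moreover,
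$$
\chi_n^2-m=\sum_b\eta_b(\chi^2_{(b)}-m_b)+\Big(\sum_b\eta_bm_b-m\Big)+\sum_b\frac{(n_b-n\pi_b)^2}{n\pi_b}.
$$
The middle term equals $n^{-1}\sum_l\E(p^{-1}(X_l)|\G)-m$, so it is centered with variance at most $\theta m$. The last term has mean $B-1$. Therefore
\begin{equation}\label{blocks}
T_n-B^{-1/2}\sum_bV_{(b)}\stackrel\P\to0 .
\end{equation}

\emph{Step 2: coupling the blocks.} Let $f_1,\ldots,f_K\ge0$ sum to one and have two bounded derivatives, with $q_j=\int f_j\,d\gamma_{\la'}>0$. Let $R$ be a strictly positive law of labels $(J_1,\ldots,J_B)\in\{1,\ldots,K\}^B$ that is $r$-wise independent with marginals $q=(q_j)$. On $\mathcal E_n$, apply Lemma~\ref{linear} in block $b$ to $f_1,\ldots,f_{K-1}$. Call the resulting functions $\tilde f_{b,j}$, and define $\tilde f_{b,K}$ by $\sum_j\tilde f_{b,j}=1$. Put
$$
L_n=\sum_{j_1,\ldots,j_B}R(j_1,\ldots,j_B)\prod_{b=1}^B\frac{\tilde f_{b,j_b}}{q_{j_b}}\quad\text{on }\mathcal E_n,\qquad L_n=1\quad\text{elsewhere}.
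$$
With $f_j(V_{(b)})$ in place of $\tilde f_{b,j}$, this sum would lie between two positive constants. So $L_n$ is bounded, and it is positive for large $n$.

Condition $L_n$ on $\G$ and on any $2r+1$ or fewer observations. The factors from different blocks remain independent. A block containing at most one of these observations contributes the factor $1$, by Lemma~\ref{linear}. There are at most $r$ other blocks, and on them $R$ is a product measure. Since $\sum_j\tilde f_{b,j}=1$, the conditional expectation equals $1$. Thus $Q_n=L_n\P$ belongs to $\Q_{2r+1}\subset\Q_k$.

By \eqref{blocks}, under $Q_n$ we have $T_n\stackrel d\to B^{-1/2}\sum_bY_b$. Here the labels have law $R$ and, given the labels, the $Y_b$ are independent with laws $f_{J_b}\gamma_{\la'}/q_{J_b}$.

\emph{Step 3: choice of the labels.} Suppose first that $\la=\infty$. Let $y_j$ be the mean of $f_j\gamma/q_j$. Take the partition of unity so fine that $\delta^2=1-\sum_jq_jy_j^2$ is small. For every $R$ as above, $B^{-1/2}\sum_b(Y_b-y_{J_b})$ has second moment $\delta^2$. Let $Z^B\in\mathbb R^{K-1}$ be the vector of label counts, standardized under $q^{\otimes B}$ and rotated so that
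$$
B^{-1/2}\sum_by_{J_b}=\sqrt{1-\delta^2}\,Z_1^B .
$$
Under $q^{\otimes B}$, as $B\to\infty$, it converges with all moments to a standard Gaussian vector.

For $\la<\infty$ take $K=2$, with $f_1$ equal to $0$ at the smallest atom of $\gamma_{\la'}$ and to $1$ at its other atoms. Put $Z^B=Z_1^B=(\#\{b:J_b=1\}-\mu)/\sqrt\mu$. Each $Y_b$ is a standardized $\mathrm{Pois}(\mu/B)$ variable. So, for every $R$, the sum $B^{-1/2}\sum_bY_b$ equals $Z_1^B$ except with probability at most $\mu^2/B$. Under $q^{\otimes B}$ the variable $Z^B$ converges to $\gamma$ with all moments.

In either case, the moments of $Z^B$ of order at most $r$ under $g(Z_1^B)\,q^{\otimes B}$ and under $q^{\otimes B}$ differ by $o(1)$ as $B\to\infty$. Moment correction gives, for large $B$, a strictly positive law
$$
R=\big(g(Z_1^B)+P_B(Z^B)e^{-|Z^B|^2}\big)\,q^{\otimes B}
$$
for which they agree exactly. This law is exchangeable, so its $r$-dimensional marginals are determined by the moments of the label counts up to order $r$. It is therefore $r$-wise independent with marginals $q$. Under $R$ we have $Z_1^B\stackrel d\to g\gamma$. Letting $B\to\infty$, and then $\delta\to0$ if $\la=\infty$, completes the proof.
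\end{proof}

\section{Finite-sample bounds}

We now allow $k$ to be large, and replace condition (C) by a fixed bound on $\theta$. Put
$$
\Delta_k=\sup_{Q\in\Q_k}\,\sup_x\,\big|Q(\chi_n^2\le x)-\P(\chi_n^2\le x)\big|,\qquad k_*=\min\Big(m,\frac{n^2}m\Big).
$$

\begin{theorem}\label{rate}
There are absolute constants $c_0,c,C>0$ such that, for all $n,m,p$ with $\theta\le1$ and all $1\le k\le c_0k_*$,
$$
\frac c{\sqrt k}\le\Delta_k\le\frac C{\sqrt k}.
$$
The lower bound is given by a law $Q\in\Q_k$ with $dQ/d\P\le2$.
\end{theorem}

Both bounds use the decay of a conditional characteristic function. Assume $\theta\le1$ and $k_*\ge4$, and put $\nu_0=\min(1,n/m)=\sqrt{k_*/m}$. By \eqref{theta}, at least half of the classes have $\nu_i\ge\nu_0/4$. Form $\lfloor m/4\rfloor$ disjoint pairs of such classes. Let $\G$ now record, for each observation, the pair in which it falls, or its value if it falls in no pair. Given $\G$, the subsamples in different pairs are independent under $\P$. Write $\chi_n^2=Y_0+\sum_jY_j$, where $Y_j$ is the contribution of pair $j$ and $Y_0$ is $\G$-measurable.

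\begin{lemma}\label{pairs}
There are $\G$-measurable $\omega_j\in[0,16/\nu_0^2]$ such that
$$
|\E(e^{\ii\tau Y_j}|\G)|\le e^{-\tau^2\omega_j/4}\quad\text{for }|\tau|\le\nu_0/20,\qquad \P\Big(\sum_j\omega_j<cm\Big)\le\frac C{k_*}.
$$
\end{lemma}

\begin{proof}
Consider a pair with means $\nu,\nu'$ and total count $L$. Put $\Lambda=\nu+\nu'$, $\ell=2\lceil\Lambda/4\rceil$ and
$$
\omega=(\ell/\Lambda)^2\,I(L\ge\ell).
$$
Then $\ell/\Lambda\le4/\nu_0$. If $\Lambda\le4$, then $\ell=2$ and $\P(L\ge2)\ge c\Lambda^2$. If $\Lambda>4$, then $\Lambda/2\le\ell\le\lfloor\Lambda\rfloor$ and $\P(L\ge\ell)\ge1/2$. Hence $\E\omega\ge c$. The $\omega_j$ are increasing functions of distinct multinomial counts, so they are negatively correlated \citep{JDP}. Consequently $\var\sum_j\omega_j\le16\nu_0^{-2}\,\E\sum_j\omega_j$, and Chebyshev's inequality gives the second assertion.

On $\{L\ge\ell\}$, condition also on all but $\ell$ observations in the pair, and split the remaining ones into equal halves. Let $D_1,D_2$ count the occurrences of the first class in the two halves. Then $\tau Y_j$ is the sum of $2bD_1D_2$, a function of $D_1$ and a function of $D_2$, where $b=\tau(1/\nu+1/\nu')$. Let $\tilde D_t$ be the difference of two independent copies of $D_t$. It has variance $w=\ell\nu\nu'/\Lambda^2$ and fourth moment at most $w+3w^2$. Two applications of the Cauchy--Schwarz inequality bound the fourth power of the modulus of the conditional characteristic function by
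$$
\E\cos(2b\tilde D_1\tilde D_2)\le1-2b^2w^2+\tfrac23b^4w^2(1+3w)^2 .
$$
Here $bw=\tau\ell/\Lambda$ and $|b|(1+3w)\le20|\tau|/\nu_0\le1$. The right side is thus at most $1-\tau^2\omega$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{rate}]
Let $s=A\sqrt k$ and $\tau=s/\sqrt{2m}$, where $A$ is a large absolute constant. Then choose $c_0$ so small that $2\tau\le\nu_0/20$ and that the event $\mathcal E=\{\sum_j\omega_j\ge cm\}$ of Lemma~\ref{pairs} has probability at least $1/2$.

On $\mathcal E$ the numbers $\tau^2\omega_j/4$ are at most $1$, and their sum is at least $cA^2k/8\ge9(k+1)$. We can therefore select, $\G$-measurably, $B=3(k+1)$ disjoint groups of pairs, in each of which these numbers sum to at least $2$. Let $\zeta_t$ be the product of the $e^{\ii\tau Y_j}$ over group $t$. By Lemma~\ref{pairs}, both $\E(\zeta_t|\G)$ and $\E(\zeta_t^2|\G)$ have modulus at most $1/3$. So the contraction $\alpha\mapsto\E(\zeta_t|\G)-\bar\alpha\,\E(\zeta_t^2|\G)$ has a fixed point $\alpha_t$ with $|\alpha_t|\le1/2$. The weight $w_t=\frac12-\re(\bar\alpha_t\zeta_t)$ satisfies
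$$
0\le w_t\le1,\qquad \E(w_t\zeta_t|\G)=0,\qquad \E(w_t|\G)\ge\tfrac13 .
$$
Set $\Gamma=0$ outside $\mathcal E$, and on $\mathcal E$ set
$$
\Gamma=\sum_{S\subset\{1,\ldots,B\},\ |S|>k}\ \prod_{t\in S}w_t\prod_{t\notin S}(1-w_t).
$$
Then $0\le\Gamma\le1$. A $\mathrm{Binom}(3k+3,1/3)$ variable exceeds $k$ with probability at least $1/2$, so $\E\Gamma\ge1/4$.

Condition $\Gamma e^{\ii sT_n}$ on $\G$ and on any $k$ observations. Every set $S$ in the sum includes a group $t$ containing none of these observations. That group contributes the conditionally independent factor $w_t\zeta_t$, of mean zero. Hence the conditional expectation vanishes, and
$$
Q=\big(1+\Gamma\,u(sT_n)\big)\P\in\Q_k\qquad\text{for } u=\cos\text{ and for }u=\sin .
$$
Since $\E T_n^2\le3/2$, we have $\E(\Gamma;|T_n|\le4)\ge1/8$. For one of the two choices of $u$, therefore, $\E(\Gamma|u(sT_n)|;|T_n|\le4)\ge1/16$. Divide $[-4,4]$ into at most $Cs$ intervals on which $u(s\,\cdot)$ does not change sign. For one of them, say $I$, we get $|Q(T_n\in I)-\P(T_n\in I)|\ge c/s$. Thus $\Delta_k\ge c/\sqrt k$.
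\end{proof}

For the upper bound we approximate $e^{\ii sT_n}$ by a polynomial of degree $k$ in the counts. We avoid its Taylor series, because high moments of $T_n$ are inflated by samples with one overfull class. Instead we truncate its Charlier expansion.

For $z\in\mathbb C$ and a function $g$ of at most exponential growth on $\{0,1,\ldots\}$, define
\begin{equation}\label{mehler}
\T_zg(x)=e^{-(1-z)\nu}\sum_{j=0}^x\sum_{l\ge0}\binom xjz^j(1-z)^{x-j}\frac{((1-z)\nu)^l}{l!}\,g(j+l).
\end{equation}
This is entire in $z$, and $\T_1g=g$. The generating function $\sum_j\psi_j(x)w^j/j!=(1+w)^xe^{-\nu w}$ of the Charlier polynomials shows that $\T_z\psi_j=z^j\psi_j$. For $z\in[0,1]$ the operator $\T_z$ is Markov and preserves $\mathrm{Pois}(\nu)$. So, for bounded $g$, the coefficient of $z^j$ in $\T_zg$ is the orthogonal projection of $g$ onto $\psi_j$ in $L^2(\mathrm{Pois}(\nu))$.

\begin{lemma}\label{one}
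There are absolute constants $c_1\in(0,1)$ and $C_1$ with the following property. Let $g=\exp(\ii a\psi_1+\ii b\psi_2)$, where $a,b\in[-\pi,\pi]$ and $|b|\nu\le c_1$. Then for $|z|=2$ and all integers $x\ge0$,
$$
|\T_zg(x)|\le\exp\big\{\re\big(\ii za\psi_1(x)+\ii z^2b\psi_2(x)\big)+C_1\Theta(x)\big\},
$$
where $\Theta(x)=a^2(x+\nu)+b^2\big(\psi_2^2(x)+x(x-1)+\nu x+\nu^2\big)$.
\end{lemma}

\begin{proof}
We use repeatedly the inequality
\begin{equation}\label{elem}
|1+\zeta|\le\exp(\re\zeta+|\zeta|^2/2),\qquad\zeta\in\mathbb C .
\end{equation}
Suppose first that $x\le1$ and $\nu\le1$. The phase $\varphi=a\psi_1+b\psi_2$ satisfies
$$
\varphi^2(0)\le C(a^2\nu^2+b^2\nu^4),\quad \varphi^2(1)\le C(a^2+b^2\nu^2),\quad \varphi^2(j)\le C(a^2+b^2)j^4\ \ (j\ge2).
$$
Inserting $g=1+\ii\varphi+O(\varphi^2)$ in \eqref{mehler} gives $\T_zg(x)=1+\ii\T_z\varphi(x)+O(\Theta(x))$. Also $|\T_z\varphi(x)|^2\le C\Theta(x)\le C$, so \eqref{elem} proves the claim.

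Now suppose that $x\ge2$ or $\nu>1$. Put
$$
y=x-\nu,\quad M=x+\nu,\quad L=|y|+\sqrt M,\quad a'=a-b,\quad \eps=a'^2M+b^2L^4 .
$$
Here $1\le M^2\le C(x(x-1)+\nu^2)$ and $y^2=\psi_2(x)+x$, so $\eps\le C\Theta(x)$. With $w=e^{\ii u}-1$, let
$$
\Phi(u)=\T_ze^{\ii u\psi_1}(x)=e^{-\ii u\nu}(1+zw)^xe^{(1-z)\nu w},\qquad \Psi(u)=e^{-\ii zuy}\Phi(u).
$$
Then $\Psi(0)=1$, $\Psi'(0)=0$ and
$$
-\Phi''(0)=\T_z\psi_1^2(x)=z^2\psi_2(x)+zy+\nu=O(L^2).
$$
By \eqref{elem}, $\log|\Phi(u)|\le\re(zwy+\nu(w-\ii u))+2x|w|^2$. In the strip $|\mathrm{Im}\,u|\le1$ this gives
\begin{equation}\label{strip}
|\Phi(u)|\le e^{CM},\qquad |\Psi(u)|\le e^{CM|u|^2}.
\end{equation}
The second bound settles the case $b=0$, so assume $b\ne0$.

For real $v$ write $\bar v=\min(|v|,1)$, and consider the contour $u=v-\ii\,\mathrm{sgn}(bv)\,\bar v$. Let $\sigma$ be the complex measure $e^{-\ii u^2/(4b)}du$ on this contour, normalized to have total mass one. Completing the square and using Cauchy's theorem gives the Fresnel representation
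$$
e^{\ii bt^2}=\int e^{\ii ut}\,d\sigma(u)\quad(t\in\mathbb R),\qquad |d\sigma|\le C|b|^{-1/2}e^{-|v|\bar v/(2|b|)}\,dv .
$$
The odd moments of $\sigma$ vanish and $\int u^2d\sigma=-2\ii b$. Since $a\psi_1+b\psi_2=a'\psi_1+b\psi_1^2-b\nu$, Fubini's theorem yields
$$
\T_zg(x)=e^{-\ii b\nu+\ii za'y}J,\qquad J=\int F\,d\sigma,\qquad F(u)=e^{\ii zuy}\Psi(a'+u).
$$
In view of the formula for $\Phi''(0)$, it remains to prove
\begin{equation}\label{J}
|J|\le\exp\{\re(-\ii b\Phi''(0))+C\eps\}.
\end{equation}

On the contour we have $\log|F|\le C(a'^2M+|y|\bar v+M\bar v^2)$. This follows from the second bound in \eqref{strip} when $|v|\le1$, and from the first when $|v|>1$. As $M\le|y|+2\nu$ and $|b|\nu\le c_1$, for small $c_1$ we obtain
$$
\log|F|\le Ca'^2M+C|b|y^2+\bar v^2/(4|b|).
$$
Consequently,
\begin{equation}\label{Fint}
\int|u|^j(1+|F|)\,|d\sigma|\le C|b|^{j/2}e^{C(\eps+\sqrt\eps)},\qquad j=0,4 .
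\end{equation}
If $\eps\ge1/16$, the case $j=0$ proves \eqref{J}, because $|b\Phi''(0)|\le C\sqrt\eps$.

Let $\eps<1/16$. By \eqref{strip}, $|F|\le C$ on the disc $|u|\le1/L$. Hence $F$ differs from its cubic Taylor polynomial by at most $CL^4|u|^4(1+|F(u)|)$, as one sees from Cauchy's estimates by treating $|u|\le1/(2L)$ and $|u|>1/(2L)$ separately. Now \eqref{Fint} gives
$$
J=F(0)-\ii bF''(0)+O(b^2L^4).
$$
Since $|\Psi|\le C$ on $|u|\le M^{-1/2}$ and $|a'|\le M^{-1/2}/4$, Cauchy's estimates also give
$$
F(0)=1+O(a'^2M),\qquad F''(0)=\Phi''(0)+O(L^2|a'|\sqrt M).
$$
Thus $J=1-\ii b\Phi''(0)+O(\eps)$, and \eqref{J} follows from \eqref{elem}.
\end{proof}

\begin{prop}\label{chf}
Let $\theta\le1$, $k\ge8$ and $Q\in\Q_k$. Then for $|s|\le c\sqrt{\min(k,m)}$,
$$
|\E_Qe^{\ii sT_n}-\E e^{\ii sT_n}|\le C\delta,\qquad\text{where }\delta=s^2/k^2+e^{-k/5}.
$$
\end{prop}

\begin{proof}
Put $\tau=s/\sqrt{2m}$, so that $|\tau|\le c_1$. Fix one of the sums $H_t$ in \eqref{deco}, and start from the coefficients $a_i=\tau\alpha_i$ and $b_i=\tau\beta_i$. If $|b_i|>\pi$, then $\nu_i\le1$. In that case replace $b_i$ by its residue $b_i'\in[-\pi,\pi]$ modulo $2\pi$, and $a_i$ by $a_i-2\nu_i(b_i-b_i')$, which changes $a_i$ by at most $4|\tau|$. Then reduce every $a_i$ modulo $2\pi$ to $[-\pi,\pi]$. Since $\psi_2=x(x-1)-2\nu\psi_1-\nu^2$, the function $e^{\ii\tau H_t}$ is a constant of modulus one times
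$$
f=\prod_{i\in A_t}g_i(N_i),\qquad g_i=\exp(\ii a_i\psi_1+\ii b_i\psi_2),
$$
with the new coefficients. These satisfy the hypotheses of Lemma~\ref{one} and, by \eqref{coef},
$$
\sum_i(a_i^2\nu_i+b_i^2\nu_i^2)\le Cs^2 .
$$

Expand $\prod_i\T_zg_i(N_i)=\sum_jz^jf^{(j)}$ and put $P=\sum_{j\le k/2}f^{(j)}$. This is the orthogonal projection of $f$ in $L^2(\P^*)$ onto the polynomials of degree at most $k/2$. In particular $\E^*|P|^2\le1$. Let
$$
\Sigma_1=\sum_ia_i\psi_1(N_i),\qquad\Sigma_2=\sum_ib_i\psi_2(N_i),\qquad\Sigma_3=\sum_i\Theta_i(N_i),
$$
and let $\B=\{2|\Sigma_1|+4|\Sigma_2|+C_1\Sigma_3>k/10\}$. Outside $\B$, Lemma~\ref{one} and Cauchy's estimate on $|z|=2$ give $|f^{(j)}|\le2^{-j}e^{k/10}$. Hence
\begin{equation}\label{good}
|f-P|\le2e^{-k/5}\quad\text{outside }\B .
\end{equation}

We have $\E^*\Sigma_3\le Cs^2$ and
$$
\var^*\Sigma_3\le C\sum_i\big(a_i^4\nu_i+b_i^4(\nu_i^2+\nu_i^4)\big)\le Cs^2 .
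$$
So $\Sigma_1^2+\Sigma_2^2+(\Sigma_3-\E^*\Sigma_3)^2$ has mean at most $Cs^2$ under $\P^*$. The same holds under $\P$ by \eqref{depois}, and under $Q$ because this polynomial has degree at most $8$. Since $s^2/k$ is small, Markov's inequality shows that $\B$ has probability at most $Cs^2/k^2$ under each of the three laws.

To control $P$ on $\B$ we use $|f|=1$. By \eqref{good},
$$
\E^*(|P|^2;\B)\le1-\E^*(|P|^2;\B^c)\le C\delta .
$$
By \eqref{depois} and \eqref{good}, it follows that $\E|P|^2\le1+C\delta$. As $|P|^2$ has degree at most $k$, also $\E_Q|P|^2\le1+C\delta$. Subtracting the contribution of $\B^c$ once more gives $\E_Q(|P|^2;\B)\le C\delta$. Therefore
$$
\E_Q|f-P|+\E_Q|f-P|^2\le C\delta .
$$

Carry this out for $t=1,2$ to obtain $f_t$ and $P_t$. Since
$$
|f_1f_2-P_1P_2|\le|f_1-P_1|+|f_2-P_2|+|f_1-P_1||f_2-P_2|,
$$
we get $\E_Q|f_1f_2-P_1P_2|\le C\delta$. This applies also to $\P\in\Q_k$. Finally $\E_QP_1P_2=\E P_1P_2$, because the product has degree at most $k$.
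\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{rate}]
We may assume $k\ge8$. Let $S=c\sqrt{\min(k,m)}$ with $c$ small. For $s\le1/k$ the two characteristic functions differ by at most $Cs$, since $\E_QT_n^2=\E T_n^2\le3/2$. For larger $s$ we use Proposition~\ref{chf}. Together these give
\begin{equation}\label{int}
\int_0^S|\E_Qe^{\ii sT_n}-\E e^{\ii sT_n}|\,\frac{ds}s\le\frac Ck .
\end{equation}
For $k\le c_0k_*$ we have $S=c\sqrt k$, and Lemma~\ref{pairs} gives $|\E e^{\ii sT_n}|\le e^{-cs^2}+C/k_*$ on $[0,S]$. The smoothing inequality \eqref{smooth} now yields $\Delta_k\le C(1/k+1/S+1/k_*)\le C/\sqrt k$.
\end{proof}

\section{Discussion}

We first draw some consequences for the limit theorems of \cite{RW} and for the test based on them, and then compare our results with earlier work.

\begin{remark}
The degenerate case $\la=0$ needs only pairwise independence. Indeed, $V_n$ is a non-negative variable minus its mean $(n-1)/\sqrt{2m}$, which tends to zero. If also $\theta\to0$, then \eqref{TV} gives $T_n\to0$ in probability under any $Q_n\in\Q_2$.
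\end{remark}

In the other two regimes no fixed amount of independence is enough.

\begin{cor}
Assume $(\mathrm H_\la)$ with $0<\la\le\infty$. Then $T_n\stackrel d\to\gamma_\la$ under every sequence $Q_n\in\Q_{k_n}$ if and only if $k_n\to\infty$.
\end{cor}

\begin{proof}
If $k_n\to\infty$, then $T_n$ is tight. By Theorem~\ref{laws} every limit law has all the moments of $\gamma_\la$, and these determine it. If $k_n$ is bounded along a subsequence, apply the converse part of the theorem. Each $\M_d(\gamma_\la)$ contains laws other than $\gamma_\la$, for instance $(1+h)\gamma_\la$ with $h\ne0$ small, bounded and orthogonal to the polynomials of degree at most $d$.
\end{proof}

In the Gaussian regime the range of possible values of the distribution function has an explicit limiting length. Let $\mathrm{He}_j$ be the monic Hermite polynomials, orthogonal under $\gamma_\infty$, and put
$$
\Lambda_h(x)=\Big(\sum_{j=0}^h\frac{\mathrm{He}_j^2(x)}{j!}\Big)^{-1}.
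$$

\begin{cor}\label{width}
Assume $(\mathrm H_\infty)$ and fix $k\ge4$. For every real $x$,
$$
\sup_{Q\in\Q_k}Q(T_n\le x)-\inf_{Q\in\Q_k}Q(T_n\le x)\to\Lambda_{\lfloor k/4\rfloor}(x).
$$
\end{cor}

\begin{proof}
Write $\gamma=\gamma_\infty$ and $\M=\M_d(\gamma)$. Let $u$ and $l$ be the supremum and the infimum of $\varrho(-\infty,x]$ over $\D$. We claim that
\begin{equation}\label{ul}
l\le\varrho(-\infty,x)\le\varrho(-\infty,x]\le u\qquad\text{for all }\varrho\in\M .
\end{equation}
In the mixture $(1-\eta)\varrho+\eta\gamma$, shift $\varrho$ slightly to the left and restore the first $d$ moments by moment correction. The result lies in $\M$ and gives the open half-line $(-\infty,x)$ mass at least $(1-\eta)\varrho(-\infty,x]$. By Lemma~\ref{dense} this mass is at most $u$. Letting $\eta\to0$ proves the last inequality in \eqref{ul}, and the first is symmetric.

The laws in $\D$ have no atoms, and $T_n$ is tight uniformly over $\Q_k$. Theorem~\ref{laws} and \eqref{ul} therefore show that the supremum and the infimum in the statement converge to $u$ and $l$. Finally $u-l=\Lambda_{d/2}(x)$: the first part of Theorem~\ref{CMS} gives the upper bound, and its second part with \eqref{ul} gives the lower bound.
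\end{proof}

At $x=0$ the limit is the reciprocal of $\sum_{j\le k/8}\binom{2j}j4^{-j}$. It is asymptotic to $\sqrt{2\pi/k}$ as $k\to\infty$, in agreement with Theorem~\ref{rate}.

\begin{example}
Let $p$ be uniform with $n/\sqrt m\to\infty$, or let $p(i)\propto i^{-\alpha}$ with $0<\alpha<1$ and $n/m\to\infty$. Both cases satisfy $(\mathrm H_\infty)$; see \citet[Section~3]{RW}. For $k=2,3$ every law on the line is a limit law of $T_n$. For $4\le k\le7$ the limit laws are exactly those with mean zero and variance at most one. By Cantelli's inequality, which is attained by a two-point law, and by the preceding proof,
$$
\sup_{Q\in\Q_k}Q(T_n>x)\to\frac1{1+x^2},\qquad x>0,\quad4\le k\le7 .
$$
So a test of nominal level $5\%$ can reject with probability about $27\%$ even when any seven observations are independent.
\end{example}

\begin{remark}
A restriction of order $n^2/m$ on $k$ is needed for the lower bound in Theorem~\ref{rate}. For uniform $p$, the statistic $T_n$ lies on a lattice of span $\sqrt{2m}/n$. Fourier inversion on that lattice bounds the Kolmogorov distance by the integral in \eqref{int} with upper limit $\pi n/\sqrt{2m}$. Thus $\Delta_k\le C/k$ as soon as $\min(k,m)\ge Cn^2/m$. For dense samples we have not determined the order of $\Delta_k$ when $k$ is much larger than $m$. There monotonicity in $k$ gives only $\Delta_k\le C/\sqrt m$, for $\theta\le1$.
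\end{remark}

The earlier work on the chi-square statistic closest to ours assumes an iid sample. \cite{Steck} and \cite{Morris} proved limit theorems for a growing number of classes, and \cite{RW} gave the form used here. Error bounds were obtained by \cite{GPR} for the chi-square approximation and by \cite{Dobler} for the normal one. For uniform $p$, the result of \cite{Fang}, applied to the complete graph, bounds the Wasserstein error of the normal approximation by a multiple of $k_*^{-1/2}$. Theorem~\ref{rate} thus follows the effect of limited independence all the way down to this order.

For sums, failure of the central limit theorem under limited independence is well known \citep{Janson,Pruss}. The closest precedent is the work of \cite{BGP}. They related sums of $k$-wise independent bits to the classical moment problem and showed that the worst error for the majority function is of order $k^{-1/2}$, up to a logarithmic factor. Our use of exchangeable labels and of Theorem~\ref{CMS} follows their approach. The additional ingredient in Theorem~\ref{laws} is the passage from $r$-wise independent blocks of classes to $(2r+1)$-wise independent observations.

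\cite{DGJSV} proved the upper bound $O(k^{-1/2}\log k)$ for all linear threshold functions of unbiased bits. \cite{DKN} treated all quadratic threshold functions of bits, with a much smaller power of $1/k$. Neither result covers a growing number of classes. Truncating a product of unimodular factors by degree, and treating an exceptional event separately, is a technique used by \cite{GKM} for factors that each depend on one observation. In Proposition~\ref{chf} every factor depends on the whole sample, which is why Lemma~\ref{one} is needed. The symmetrization in Lemma~\ref{pairs} is a standard device for quadratic statistics \citep{Gotze}, and the function $h$ in Lemma~\ref{linear} is a variant of a Riesz product.

\appendix

\section{Limit and Moment Theorems}

The first statement combines Theorems 2.1 and 2.2 of \cite{RW}. The second is classical; see \citet[Sections 1.4 and 2.5]{Akh}.

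\begin{athm}[\bf Limits for iid samples]\label{RW}
Let $0<\la\le\infty$. If $(\mathrm H_\la)$ holds along a sequence with $n,m\to\infty$, then $T_n\stackrel d\to\gamma_\la$ under $\P$.
\end{athm}

\begin{athm}[\bf Chebyshev--Markov--Stieltjes]\label{CMS}
Let $h\ge1$ and $x\in\mathbb R$. If the first $2h$ moments of the laws $\varrho$ and $\varrho'$ equal those of $\gamma_\infty$, then $\varrho(-\infty,x]-\varrho'(-\infty,x)\le\Lambda_h(x)$. Moreover, $\M_{2h}(\gamma_\infty)$ contains a law with an atom of mass $\Lambda_h(x)$ at $x$.
\end{athm}

The latter law is the $(h+1)$-point quadrature of degree $2h$ with a node at $x$ if $\mathrm{He}_h(x)\ne0$, and the $h$-point Gauss quadrature otherwise.

\section{Inequalities}

\subsection*{Rosenthal inequality}
For independent centered variables $\xi_i$ and $q\ge2$ \citep{Ros},
$$
\E\Big|\sum_i\xi_i\Big|^q\le C_q\Big(\sum_i\E|\xi_i|^q+\Big(\sum_i\E\xi_i^2\Big)^{q/2}\Big).
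$$

\subsection*{Smoothing inequality}
For distribution functions $F,G$ with characteristic functions $f,g$, and any $S>0$,
\begin{equation}\label{smooth}
\sup_x|F(x)-G(x)|\le C\int_0^S|f(s)-g(s)|\,\frac{ds}s+\frac CS\int_0^S|g(s)|\,ds .
\end{equation}
This is the general form of Esseen's smoothing inequality combined with his bound for the concentration function of $G$; see \citet[Chapter V, \S1, and Chapter III, \S1]{Petrov}.

\end{document}
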